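\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short convergence proof for the spectral Petrov-Galerkin method in optimal control of a two-sided fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We give a short proof of the error estimate of Li, Cao and Wang for the spectral Petrov-Galerkin approximation of an optimal control problem with an integral constraint on the control. The state equation is a two-sided fractional diffusion equation of order $\alpha\in(1,2)$ on an interval, with constant advection and constant nonnegative reaction. The earlier regularity theory and inf-sup estimates for this equation are not used. They are replaced by an explicit polynomial approximation of the boundary singularity and one duality argument. For data of weighted Sobolev regularity $r\ge0$ and sufficiently large degree $N$, the error is $O(N^{-m})$ with $m=\min\{r+\alpha,\,2\alpha+\min(\sigma,\sigma^*)-1\}$, where $\sigma,\sigma^*$ are the boundary exponents. This is the original estimate without its $\eps$-loss.

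\section{Introduction}

Solutions of fractional diffusion equations are in general singular at the boundary, even for smooth data, and this limits the accuracy of numerical methods for the associated control problems. Finite element methods for such problems are analyzed, for example, in \cite{DGO}. Spectral methods, which build the leading singularity into the trial functions, are analyzed in \cite{LCW,WZZ,ZZ}.

Following Li, Cao and Wang \cite{LCW}, we study the problem
\begin{equation}\label{cost}
\min_{q\in U_{ad}}J(u,q)=\frac12\|u-u_d\|^2+\frac\gamma2\|q\|^2,\qquad
U_{ad}=\Big\{q\in L^2(\Omega):\int_\Omega q\,dx\ge0\Big\},
\end{equation}
subject to
\begin{equation}\label{state}
\LL_\theta^\alpha u+\lambda_1Du+\lambda_2u=f+q\quad\text{in }\Omega=(0,1),\qquad u(0)=u(1)=0.
\end{equation}
Throughout, $1<\alpha<2$, $0\le\theta\le1$, $\gamma>0$, $\lambda_1\in\mathbb R$ and $\lambda_2\ge0$ are constants. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the unweighted pairing and the $L^2$-norm, $D=d/dx$, and
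\[
\LL_\theta^\alpha u(x)=-\frac{D^2}{\Gamma(2-\alpha)}\Big(\theta\int_0^x+(1-\theta)\int_x^1\Big)\frac{u(s)}{|x-s|^{\alpha-1}}\,ds .
\]
The boundary exponents $\sigma,\sigma^*\in[\alpha-1,1]$ are determined by
\begin{equation}\label{sigma}
\sigma+\sigma^*=\alpha,\qquad \theta=\frac{\sin\pi\sigma^*}{\sin\pi\sigma^*+\sin\pi\sigma}.
\end{equation}

The main theorem of \cite{LCW} (Theorem 4.5 there) says that, for data of weighted Sobolev regularity $r\ge0$, the spectral Petrov-Galerkin method converges with order
$\min\{r+\alpha,\,2\alpha+\min(\sigma,\sigma^*)-1-\eps\}$.
Its proof rests on two earlier theories. The first is Ervin's regularity theorem \cite{E}, which extends the case $\theta=1/2$ treated by Hao and Zhang \cite{HZ20}. It is proved by localizing the weighted Sobolev spaces, describing them by weighted Slobodeckij double integrals, and estimating products with powers of $x$ in these norms. The second is the analysis of the discrete state equation by continuous and discrete inf-sup conditions \cite{HZ21,ZEW}, which also involves weighted spaces of negative order.

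Our purpose is to prove the theorem without either theory. There are three steps.
\begin{enumerate}
\item[-] First, we approximate the singular factor $(1-x)^{\sigma-1}x^{\sigma^*-1}$ of $Du$ by an explicit polynomial, with \emph{relative} error bounded by Jackson kernels (Lemma \ref{rel}). This gives all the mapping properties needed for the advection, reaction and coupling terms, at every admissible order (Lemmas \ref{mult} and \ref{adv}). It is the main simplification.
\item[-] Second, a single bootstrap gives the regularity of the state, the adjoint state and the control together (Theorem \ref{reg}).
\item[-] Third, one duality argument gives the solvability, stability and quasi-optimality of the discrete state equation for large $N$, directly in the norm of the theorem (Lemma \ref{quasi}). The error estimate follows, with $\eps=0$ (Theorem \ref{main}).
\end{enumerate}
Apart from textbook analysis, we quote only classical facts on Jacobi polynomials, the description of the weighted spaces by Jacobi coefficients, and the energy relations \eqref{energy}.

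The last two steps adapt known ideas. Bootstrapping is used in \cite{E,HZ20,LCW}. The lower-order terms are treated as a compact perturbation in \cite{JLZ,ZEW}, and the absorption of a term of size $N^{1-\alpha}$ appears in \cite{ZEW}; arguments of this type go back to Schatz \cite{Sch}. The passage from the state equation to the control problem is Hinze's argument for variational discretization \cite{H}, which is also the one used in \cite{LCW}.

Section \ref{s2} contains the notation and the approximation lemmas. Section \ref{s3} treats the optimality system and its regularity, and Section \ref{s4} proves the error estimate.

\section{Preliminary}\label{s2}

Let $\omega^{a,b}=(1-x)^ax^b$; we call it a \emph{Jacobi weight} if $a,b>-1$. For any positive weight $w$, the space $L^2_w$ has the norm $\|g\|_w=\|w^{1/2}g\|$. We set
\begin{gather*}
\rho=\omega^{\sigma,\sigma^*},\qquad \rho^*=\omega^{\sigma^*,\sigma},\qquad \one=\omega^{0,0},\qquad \chi=\omega^{1,1},\qquad \eta=\rho/\chi,\\
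\mu=\min(\sigma,\sigma^*),\qquad \tau=\alpha+\mu-1 .
\end{gather*}
All five weights are Jacobi weights. Moreover $\chi\le\rho,\rho^*\le1$, $\rho\rho^*=\chi^\alpha$ and $2(\alpha-1)\le\tau<2$. Replacing $(\theta,\lambda_1)$ by $(1-\theta,-\lambda_1)$ exchanges starred and unstarred objects, so every lemma has a starred counterpart, which we use freely.

We write $\PP_n$ for the real polynomials of degree at most $n$, and $\PP=\bigcup_n\PP_n$. The constants in $\lesssim$ and $\simeq$ never depend on a polynomial degree. In the lemmas they are also independent of the functions being estimated.

\subsection{Jacobi polynomials}
Let $p_k^w$ be the orthonormal polynomials, with positive leading coefficients, of a Jacobi weight $w=\omega^{a,b}$.
\begin{itemize}
\item \textbf{Derivatives} \cite[\S4.2 and (4.21.7)]{Sz}. With $c_k=\sqrt{(k+1)(k+a+b+2)}\simeq k+1$,
\begin{equation}\label{der}
Dp_{k+1}^w=c_k\,p_k^{\chi w},\qquad D\big(\chi w\,p_k^{\chi w}\big)=-c_k\,w\,p_{k+1}^w .
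\end{equation}
\item \textbf{Size near an endpoint} \cite[Theorem 7.32.2 and (4.3.3)]{Sz}. For $n\ge1$, $k\le n$ and $0\le x\le1/(2n^2)$ one has $|p_k^w(x)|\lesssim(k+1)^{b+1/2}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{end}
p(x)^2\lesssim n^{2b+2}\|p\|_w^2\qquad\big(p\in\PP_n,\ 0\le x\le 1/(2n^2)\big).
\end{equation}
\end{itemize}

On functions extended by zero, $\LL_\theta^\alpha$ has the Fourier symbol $-\theta(i\xi)^\alpha-(1-\theta)(-i\xi)^\alpha$, with real part $|\cos(\pi\alpha/2)|\,|\xi|^\alpha$. Plancherel's theorem and the fractional Poincar\'e inequality therefore show that $\LL_\theta^\alpha$ maps $H_0^{\alpha/2}(\Omega)$ to its dual, with
\begin{equation}\label{energy}
(\LL_\theta^\alpha u,y)=(u,\LL_{1-\theta}^\alpha y),\qquad (\LL_\theta^\alpha u,u)\gtrsim\|u\|^2\qquad\big(u,y\in H_0^{\alpha/2}(\Omega)\big);
\end{equation}
see \cite{ER}. These relations apply to $\rho\PP$ and $\rho^*\PP$. Indeed, $1-\mu\le2-\alpha<(3-\alpha)/2$, so both spaces lie in $W_0^{1,2/(3-\alpha)}(\Omega)\subset H_0^{\alpha/2}(\Omega)$.

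The next identity is known \cite{EHR,MK}. For completeness we prove it by the classical contour method for Abel equations (cf.\ \cite[\S30]{SKM}).

\begin{Lemma}\label{eig}
For $k\ge0$,
\[
\LL_\theta^\alpha(\rho\,p_k^\rho)=\Lambda_k\,p_k^{\rho^*},\qquad
\Lambda_k=\frac{-\sin\pi\alpha}{\sin\pi\sigma^*+\sin\pi\sigma}\,\frac{\Gamma(k+1+\alpha)}{k!}\simeq(k+1)^\alpha .
\]
\end{Lemma}
\begin{proof}
Let $p\in\PP_k$ be monic of degree $k$ and let $x\in\Omega$. The function
$G(\zeta)=\zeta p(\zeta)(1-1/\zeta)^\sigma(1-x/\zeta)^{1-\alpha}$
is holomorphic off $[0,1]$. The coefficient $c(x)$ of $\zeta^{-1}$ in its expansion at infinity is a polynomial in $x$ with leading term $\frac{\Gamma(k+1+\alpha)}{\Gamma(\alpha-1)(k+2)!}x^{k+2}$. Shrinking a large circle onto $[0,1]$ gives
\[
-\pi c(x)=\int_0^1\operatorname{Im}G(s+i0)\,ds
=\Big(\sin\pi\sigma^*\int_0^x+\sin\pi\sigma\int_x^1\Big)\frac{\rho(s)p(s)}{|x-s|^{\alpha-1}}\,ds .
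\]
By \eqref{sigma} and the reflection formula for $\Gamma$, $\LL_\theta^\alpha(\rho p)$ is thus a polynomial with leading term $\Lambda_kx^k$. The same holds for $\LL_{1-\theta}^\alpha(\rho^*p)$. Hence \eqref{energy} gives $(\LL_\theta^\alpha(\rho p_k^\rho),\rho^*y)=0$ for every polynomial $y$ of degree less than $k$. It remains to note that $p_k^\rho$ and $p_k^{\rho^*}=(-1)^kp_k^\rho(1-\cdot)$ have the same leading coefficient.
\end{proof}

\subsection{Weighted Sobolev spaces}
\begin{itemize}
\item \textbf{The spaces $H^s_w$.} Let $w$ be a Jacobi weight. For integer $s\ge0$, $H^s_w$ consists of the $g$ with $D^jg\in L^2_{\chi^jw}$ for $0\le j\le s$. For other $s>0$ it is defined by the K-method of interpolation. We use the equivalent norm (see \cite{BG} or \cite[Theorem 4.1]{E})
\[
\|g\|_{s,w}^2=\sum_{k\ge0}(k+1)^{2s}\hat g_k^2,\qquad g=\sum_{k\ge0}\hat g_k\,p_k^w .
\]
\item \textbf{Best approximation.} For $N\ge1$ let $E_N(g)_w=\min_{p\in\PP_N}\|g-p\|_w=(\sum_{k>N}\hat g_k^2)^{1/2}$. Then $E_N(g)_w\le N^{-s}\|g\|_{s,w}$, and summing a geometric series gives
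\begin{equation}\label{dyad}
\|g\|_{s,w}^2\simeq\|g\|_w^2+\sum_{l\ge0}4^{ls}E_{2^l}(g)_w^2\qquad(s>0).
\end{equation}
From \eqref{dyad} and \eqref{der} we get, for $s\ge0$ and Jacobi weights $w,v$,
\begin{equation}\label{rules}
\|g\|_{s,w}\lesssim\|g\|_{s,v}\ \text{ if }w\le v,\qquad\quad \|g\|_{s+1,w}\simeq\|g\|_w+\|Dg\|_{s,\chi w}.
\end{equation}
\item \textbf{The solution spaces.} Let $X^s=\rho H^s_\rho$, with $\|u\|_{X^s}=\|u/\rho\|_{s,\rho}$, and likewise $X_*^s=\rho^*H^s_{\rho^*}$. In particular $X^0=L^2_{1/\rho}\subset L^2(\Omega)$. The operator $\LL_\theta^\alpha$ is continuous from $L^2(\Omega)$ to distributions, so Lemma \ref{eig} can be applied term by term. It shows that
\begin{equation}\label{iso}
\LL_\theta^\alpha:X^{t+\alpha}\to H^t_{\rho^*}\ \text{ is an isomorphism for every }t\ge0 .
\end{equation}
\end{itemize}

We now approximate $\eta$. For $N\ge1$ and $x=\sin^2\varphi$, the Jackson kernel is the polynomial
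\[
F_N(x)=\Big(\frac{\sin N\varphi}{N\sin\varphi}\Big)^4=\prod_{j=1}^{N-1}\Big(1-\frac{x}{\sin^2(j\pi/N)}\Big)^2 .
\]
The first expression gives $0\le F_N(x)\le\min\{1,(N^2x)^{-2}\}$ on $\Omega$, and the second gives $F_N(-s)\ge1$ for $s\ge0$. We insert $F_N$ into the classical interpolation formula for Markov functions; see \cite{BBL} for relative error bounds in that setting.

\begin{Lemma}\label{rel}
For every $N\ge1$ there is $R_N\in\PP_{4N}$ such that
\[
0\le1-R_N(x)/\eta(x)\le F_N(x)+F_N(1-x)\qquad(x\in\Omega).
\]
\end{Lemma}
\begin{proof}
For $0<\beta<1$, compare
\[
x^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{s^{-\beta}}{x+s}\,ds
\quad\text{with}\quad
P_\beta(x):=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{s^{-\beta}}{x+s}\Big(1-\frac{F_N(x)}{F_N(-s)}\Big)ds .
\]
The bracket is a polynomial in $x$ that vanishes at $x=-s$, so $P_\beta\in\PP_{2N}$. For $x\in\Omega$ the bracket lies between $1-F_N(x)$ and $1$, and hence so does $x^\beta P_\beta(x)$. For $\beta=0$ the same is true with $P_0=1$. Take $R_N(x)=P_{1-\sigma^*}(x)P_{1-\sigma}(1-x)$.
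\end{proof}

The following lemma takes the place of the product estimates of \cite{E}.

\begin{Lemma}\label{mult}
Let $w$ be a Jacobi weight such that $v:=\eta^2w=\omega^{a,b}$ with $a,b\in(-1,3)$, and put $\kappa=1+\min(a,b)$. Then, for $g\in H^t_v$,
\[
\|\eta g\|_{t,w}\lesssim\|g\|_{t,v}\ \text{ if }0\le t<\kappa,\qquad\quad
E_N(\eta g)_w\lesssim N^{-\kappa}\|g\|_{t,v}\ \text{ if }t>\kappa .
\]
\end{Lemma}
\begin{proof}
Since $\|\eta g\|_w=\|g\|_v$, we may assume $t>0$. Let $p\in\PP_n$ and $1\le n\le N$. Splitting the integral at $x=1/(2n^2)$ and using \eqref{end} on the left part, we find
\[
\|F_Np\|_v^2\lesssim\Big(n^{2b+2}\int_0^\infty\min\{1,(N^2x)^{-4}\}\,x^b\,dx+(n/N)^8\Big)\|p\|_v^2\lesssim(n/N)^{2b+2}\|p\|_v^2 .
\]
The same bound holds for $F_N(1-\cdot)$, with $a$ in place of $b$. Lemma \ref{rel} now gives
\[
E_{5N}(\eta p)_w\le\|(\eta-R_N)p\|_w=\|(1-R_N/\eta)p\|_v\lesssim(n/N)^\kappa\|p\|_v .
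\]
Together with the trivial bound $E_N(\eta p)_w\le\|p\|_v$, this yields
\begin{equation}\label{key}
E_N(\eta p)_w\lesssim\min\{1,(n/N)^\kappa\}\,\|p\|_v\qquad(p\in\PP_n,\ n,N\ge1).
\end{equation}

The rest is the usual dyadic summation (cf.\ \cite[Chapter 7]{DL}). Split the expansion of $g$ in the $p_k^v$ into blocks $g_j\in\PP_{2^j}$, with $k\le1$ for $j=0$ and $2^{j-1}<k\le2^j$ for $j\ge1$. The numbers $h_j=2^{jt}\|g_j\|_v$ satisfy $\sum_jh_j^2\simeq\|g\|_{t,v}^2$, and by \eqref{key},
\[
2^{lt}E_{2^l}(\eta g)_w\lesssim\sum_{j\ge0}\min\big\{2^{(l-j)t},\,2^{(l-j)(t-\kappa)}\big\}\,h_j .
\]
For $0<t<\kappa$ the right side is the convolution of $(h_j)$ with a summable sequence, so Young's inequality and \eqref{dyad} give the first claim. For $t>\kappa$, \eqref{key} gives $E_N(\eta g)_w\lesssim N^{-\kappa}\sum_j2^{j(\kappa-t)}h_j\lesssim N^{-\kappa}\|g\|_{t,v}$.
\end{proof}

\begin{Lemma}\label{adv}
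Let $t\ge0$ and $u\in X^{t+1}$.
\begin{enumerate}
\item[(i)] If $t<\tau$, then $\|Du\|_{t,\rho^*}+\|u\|_{t+1,\one}+\|u\|_{1/\rho^*}\lesssim\|u\|_{X^{t+1}}$.
\item[(ii)] If $t>\tau$, then $E_N(Du)_{\rho^*}\lesssim N^{-\tau}\|u\|_{X^{t+1}}$.
\item[(iii)] If $t<3\mu$, then $u\in H^{t+1}_\rho$.
\end{enumerate}
\end{Lemma}
\begin{proof}
As in \cite[Lemma 4.2]{ZEW2}, differentiate $u=\rho\sum_ku_kp_k^\rho$ by \eqref{der} with $w=\eta$:
\[
Du=\eta\psi,\qquad\psi=-\sum_{k\ge0}c_ku_k\,p_{k+1}^\eta,\qquad\|\psi\|_{t,\eta}\lesssim\|u\|_{X^{t+1}} .
\]
The differentiated series converges in $L^1(\Omega)$ because $\eta$ is integrable. This justifies the computation and shows that $u\in W_0^{1,1}(\Omega)$.

Apply Lemma \ref{mult} to $\psi$ with $w=\rho^*$. Then $v=\chi^{\alpha-1}\eta\le\eta$ and $\kappa=\tau$, which gives (ii) and the first bound in (i). The second bound follows from \eqref{rules}, since $\chi\le\rho^*$. For the third, integrate $Du$ from the nearer endpoint and use the Cauchy-Schwarz inequality to get $u(x)^2\lesssim\rho(x)\|\psi\|_\eta^2$. This suffices because $\rho/\rho^*\le\eta$ is integrable.

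For (iii), take $w=\chi\rho$ instead. Then $v=\rho^2\eta\le\eta$ and $\kappa=3\mu$. So $Du\in H^t_{\chi\rho}$, and \eqref{rules} applies.
\end{proof}

\section{The optimal control problem}\label{s3}

From now on $f\in H^r_{\rho^*}$ and $u_d\in H^r_\rho$ with $r\ge0$. We write
\[
A=\LL_\theta^\alpha+B,\quad B=\lambda_1D+\lambda_2,\qquad A^*=\LL_{1-\theta}^\alpha+B^*,\quad B^*=-\lambda_1D+\lambda_2 .
\]

\subsection{The first-order optimality condition}

\begin{Lemma}\label{wp}
The operators $A:X^\alpha\to L^2_{\rho^*}$ and $A^*:X_*^\alpha\to L^2_\rho$ are isomorphisms, and $(Au,y)=(u,A^*y)$ for all $u\in X^\alpha$, $y\in X_*^\alpha$.
\end{Lemma}
\begin{proof}
By Lemma \ref{adv}(i), $B:X^1\to L^2_{\rho^*}$ is bounded. The embedding $X^\alpha\subset X^1$ is compact, so by \eqref{iso} $A$ is Fredholm of index zero. For $u\in\rho\PP$ and $y\in\rho^*\PP$, \eqref{energy} and integration by parts give
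\[
(Au,y)=(u,A^*y),\qquad (Au,u)=(\LL_\theta^\alpha u,u)+\lambda_2\|u\|^2\gtrsim\|u\|^2 .
\]
By Lemma \ref{adv}(i), both $X^\alpha$ and $X_*^\alpha$ embed in $L^2_{1/\rho}\cap L^2_{1/\rho^*}$. Hence $(Au,y)=(u,A^*y)$ and $(Au,u)\gtrsim\|u\|^2$ extend by density to $u\in X^\alpha$, $y\in X_*^\alpha$. So $A$ is injective, and therefore invertible. The same applies to $A^*$.
\end{proof}

Let $S=A^{-1}$ and $S^*=(A^*)^{-1}$, so that $(Sg,h)=(g,S^*h)$. The optimality system of \cite{LCW}, in the ultra-weak form of \cite{HZ21}, asks for $(u,z,q)\in L^2_{1/\rho}\times L^2_{1/\rho^*}\times U_{ad}$ with
\begin{equation}\label{opt}
\begin{aligned}
(u,A^*y)&=(f+q,y)&&\forall y\in X_*^\alpha,\\
(z,Ay)&=(u-u_d,y)&&\forall y\in X^\alpha,\\
(\gamma q+z,\tilde q-q)&\ge0&&\forall\tilde q\in U_{ad}.
\end{aligned}
\end{equation}
(We have absorbed the weights into the test functions.) By Lemma \ref{wp}, the first two lines say exactly that
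\[
u=S(f+q)\in X^\alpha,\qquad z=S^*(u-u_d)\in X_*^\alpha .
\]
Thus $\gamma q+z$ is the $L^2$-gradient of
\begin{equation}\label{red}
q\mapsto\tfrac12\|S(f+q)\|^2-(S(f+q),u_d)+\tfrac\gamma2\|q\|^2 .
\end{equation}
This is the cost in \eqref{cost} without the constant $\frac12\|u_d\|^2$, and it is finite for every $u_d\in L^2_\rho$. It is continuous and strongly convex, and $U_{ad}$ is closed and convex. So \eqref{opt} has exactly one solution, given by the minimizer. Taking $\tilde q=q\pm\varphi$ with $\int_\Omega\varphi\,dx=0$ shows that
\begin{equation}\label{const}
\gamma q+z\ \text{ is constant on }\Omega .
\end{equation}

\subsection{Regularity in weighted Sobolev spaces}

\begin{Theorem}\label{reg}
Let $f\in H^r_{\rho^*}$ and $u_d\in H^r_\rho$ with $r\ge0$, and let $(u,z,q)$ solve \eqref{opt}. For $0<\eps\le\tau$ put $m_\eps=\alpha+\min\{r,\tau-\eps\}$. Then
\[
u/\rho,\ u\in H^{m_\eps}_\rho,\qquad z/\rho^*,\ z,\ q\in H^{m_\eps}_{\rho^*}.
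\]
\end{Theorem}
\begin{proof}
Suppose that $u\in X^{t+1}$ and $z\in X_*^{t+1}$ for some $t\in[0,m_\eps-\alpha]$; this is true for $t=0$. By Lemma \ref{adv}(i) and \eqref{const}, we have $Du\in H^t_{\rho^*}$, $Dz\in H^t_\rho$ and $u,z,q\in H^{t+1}_{\one}\subset H^t_\rho\cap H^t_{\rho^*}$. Hence
\[
\LL_\theta^\alpha u=f+q-Bu\in H^t_{\rho^*},\qquad \LL_{1-\theta}^\alpha z=u-u_d-B^*z\in H^t_\rho ,
\]
and \eqref{iso} gives $u\in X^{t+\alpha}$ and $z\in X_*^{t+\alpha}$. We may therefore replace $t$ by $\min\{t+\alpha-1,\,m_\eps-\alpha\}$ and repeat. After finitely many steps, $u\in X^{m_\eps}$ and $z\in X_*^{m_\eps}$. Since $m_\eps-1<2(\alpha-1)+\mu\le3\mu$, the remaining assertions follow from Lemma \ref{adv}(iii) and \eqref{const}.
\end{proof}

The theorem gives the approximation order $m_\eps$ at once, and this is the order in \cite{LCW}. One more use of the equation removes the $\eps$.

\begin{Corollary}\label{rate}
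Under the hypotheses of Theorem \ref{reg},
$E_N(u/\rho)_\rho+E_N(z/\rho^*)_{\rho^*}\lesssim N^{-m}$ with $m=\alpha+\min\{r,\tau\}$.
\end{Corollary}
\begin{proof}
If $r<\tau$, take $\eps=\tau-r$. If $r\ge\tau$, take $\eps=(\alpha-1)/2$, so that $m_\eps>\tau+1$. Lemma \ref{adv}(ii) then gives $E_N(Du)_{\rho^*}\lesssim N^{-\tau}$. Also $f,q,u\in H^\tau_{\rho^*}$, the last by Lemma \ref{adv}(i) with $t=\tau/2$. By Lemma \ref{eig},
\[
E_N(u/\rho)_\rho\lesssim N^{-\alpha}E_N(\LL_\theta^\alpha u)_{\rho^*}=N^{-\alpha}E_N(f+q-Bu)_{\rho^*}\lesssim N^{-\alpha-\tau}.
\]
The argument for $z$ is the same, with $u-u_d\in H^\tau_\rho$ in place of $f+q$.
\end{proof}

\begin{Remark}
Theorem 3.9 of \cite{LCW} contains one assertion beyond Theorem \ref{reg}, namely $q/\rho^*\in H^{m_\eps}_{\rho^*}$. It is not needed for the error estimate. Since $1/\rho^*\notin H^1_{\rho^*}$, it holds exactly when the constant in \eqref{const} is zero. That constant can be positive: take $u=0$, $z=\rho^*$, $\gamma q=\int_\Omega\rho^*dx-\rho^*$, with data $f=-q$, $u_d=-A^*\rho^*$ and $r=0$.
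\end{Remark}

\section{Spectral Petrov-Galerkin method}\label{s4}

Let $U_N=\rho\,\PP_N$ and $Z_N=\rho^*\PP_N$. The scheme of \cite{LCW} asks for $(u_N,z_N,q_N)\in U_N\times Z_N\times U_{ad}$ with
\begin{equation}\label{disc}
\begin{aligned}
(u_N,A^*y)&=(f+q_N,y)&&\forall y\in Z_N,\\
(z_N,Ay)&=(u_N-u_d,y)&&\forall y\in U_N,\\
(\gamma q_N+z_N,\tilde q-q_N)&\ge0&&\forall\tilde q\in U_{ad}.
\end{aligned}
\end{equation}

\begin{Lemma}\label{quasi}
There is $N_0=N_0(\alpha,\theta,\lambda_1,\lambda_2)$ with the following property. For $N\ge N_0$ and $g\in L^2_{\rho^*}$, exactly one $S_Ng\in U_N$ satisfies $(S_Ng,A^*y)=(g,y)$ for all $y\in Z_N$, and
\[
\|Sg-S_Ng\|_{1/\rho}\lesssim E_N(Sg/\rho)_\rho,\qquad\|S_Ng\|_{1/\rho}\lesssim\|g\|_{\rho^*}.
\]
\end{Lemma}
\begin{proof}
Let $S_Ng$ be any solution and put $e=Sg-S_Ng$, so that $(e,A^*y)=0$ for $y\in Z_N$. Let $\phi=S^*(e/\rho)$; then $\|\phi\|_{X_*^\alpha}\lesssim\|e\|_{1/\rho}$. Let $\phi^\perp$ be the part with $k>N$ of the expansion of $\phi$ in the functions $\rho^*p_k^{\rho^*}$. As $\phi-\phi^\perp\in Z_N$,
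\[
\|e\|_{1/\rho}^2=(e,A^*\phi)=(e,\LL_{1-\theta}^\alpha\phi^\perp)+(e,B^*\phi^\perp).
\]
By Lemma \ref{eig}, $\LL_{1-\theta}^\alpha\phi^\perp$ annihilates $U_N$ and has $L^2_\rho$-norm $\lesssim\|\phi\|_{X_*^\alpha}$. So in the first term we may replace $e$ by $Sg-\rho p$ with any $p\in\PP_N$. For the second term, Lemma \ref{adv}(i) gives $\|B^*\phi^\perp\|_\rho\lesssim\|\phi^\perp\|_{X_*^1}\le N^{1-\alpha}\|\phi\|_{X_*^\alpha}$. Therefore
\[
\|e\|_{1/\rho}\lesssim E_N(Sg/\rho)_\rho+N^{1-\alpha}\|e\|_{1/\rho}.
\]
For large $N$ the last term is absorbed, which proves the first estimate. Taking $g=0$ shows that the square linear system for $S_Ng$ is nonsingular. The second estimate follows from $E_N(Sg/\rho)_\rho\le\|Sg\|_{1/\rho}\lesssim\|g\|_{\rho^*}$.
\end{proof}

Let $S_N^*:L^2_\rho\to Z_N$ be the starred counterpart of $S_N$, and take $N_0$ large enough for both. The two operators are adjoint, because
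\begin{equation}\label{adj}
(g,S_N^*h)=(S_Ng,A^*S_N^*h)=(AS_Ng,S_N^*h)=(S_Ng,h).
\end{equation}

\begin{Theorem}\label{main}
Let $f\in H^r_{\omega^{\sigma^*,\sigma}}$ and $u_d\in H^r_{\omega^{\sigma,\sigma^*}}$ with $r\ge0$, and let $(u,z,q)$ solve \eqref{opt}. For $N\ge N_0$ the system \eqref{disc} has exactly one solution, and
\[
\|u-u_N\|_{\omega^{-\sigma,-\sigma^*}}+\|z-z_N\|_{\omega^{-\sigma^*,-\sigma}}+\|q-q_N\|\le CN^{-m},
\]
where $m=\min\{r+\alpha,\ 2\alpha+\min(\sigma,\sigma^*)-1\}$ and $C$ is independent of $N$.
\end{Theorem}
\begin{proof}
The first two lines of \eqref{disc} say that $u_N=S_N(f+q_N)$ and $z_N=S_N^*(u_N-u_d)$. By \eqref{adj}, the system \eqref{disc} is the optimality condition for \eqref{red} with $S_N$ in place of $S$, so it has exactly one solution. Put
\[
\delta=q-q_N,\qquad e_u=(S-S_N)(f+q),\qquad e_z=(S^*-S_N^*)(u-u_d).
\]
Lemma \ref{quasi} and Corollary \ref{rate} give $\|e_u\|_{1/\rho}+\|e_z\|_{1/\rho^*}\lesssim N^{-m}$, and by linearity
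\begin{equation}\label{split}
u-u_N=e_u+S_N\delta,\qquad z-z_N=e_z+S_N^*(u-u_N).
\end{equation}
Add the variational inequalities, with $\tilde q=q_N$ in \eqref{opt} and $\tilde q=q$ in \eqref{disc}. By \eqref{split} and \eqref{adj},
\[
\gamma\|\delta\|^2\le-(z-z_N,\delta)=-(e_z+S_N^*e_u,\delta)-\|S_N\delta\|^2\le\|e_z+S_N^*e_u\|\,\|\delta\| .
\]
Since $\rho,\rho^*\le1$, the stability bound in Lemma \ref{quasi} gives $\|\delta\|\lesssim N^{-m}$. Applied to \eqref{split}, the same bound gives $\|u-u_N\|_{1/\rho}\lesssim N^{-m}$ and then $\|z-z_N\|_{1/\rho^*}\lesssim N^{-m}$.
\end{proof}

\begin{Remark}
Theorem \ref{main} contains \cite[Theorem 4.5]{LCW} for every $\eps>0$. That $N$ be large is also required there, in Lemmas 4.1--4.4. Any given solutions of \eqref{disc} for the finitely many $1\le N<N_0$ are covered by enlarging $C$.
\end{Remark}

\section{Conclusion}

The convergence analysis for \eqref{cost}--\eqref{state} reduces to the inequality \eqref{key}, which measures how well $\eta$ times a polynomial of degree $n$ is approximated by polynomials of degree $N$. It follows from the explicit construction in Lemma \ref{rel}. Together with the diagonal form of $\LL_\theta^\alpha$ and the energy relations, it yields well-posedness, regularity and the error estimate of Li, Cao and Wang without Slobodeckij seminorms or weighted spaces of negative order. Because \eqref{key} holds at the exponent $\kappa$ itself, the convergence order has no $\eps$-loss.

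\renewcommand{\refname}{Reference}
\begin{thebibliography}{99}\small

\bibitem{BG} I. Babu\v ska and B. Guo, Direct and inverse approximation theorems for the $p$-version of the finite element method in the framework of weighted Besov spaces. Part I, \emph{SIAM J. Numer. Anal.} 39 (2002), 1512--1538.

\bibitem{BBL} B. Beckermann, J. Bisch and R. Luce, On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices, arXiv:2106.05098.

\bibitem{DGO} M. D'Elia, C. Glusa and E. Ot\'arola, A priori error estimates for the optimal control of the integral fractional Laplacian, arXiv:1810.04262.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{E} V. J. Ervin, Regularity of the solution to fractional diffusion, advection, reaction equations, arXiv:1911.03261 (numbering as in this version); see also \emph{J. Differential Equations} 278 (2021), 294--325.

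\bibitem{EHR} V. J. Ervin, N. Heuer and J. P. Roop, Regularity of the solution to 1-D fractional order diffusion equations, \emph{Math. Comp.} 87 (2018), 2273--2294.

\bibitem{ER} V. J. Ervin and J. P. Roop, Variational formulation for the stationary fractional advection dispersion equation, \emph{Numer. Methods Partial Differential Equations} 22 (2006), 558--576.

\bibitem{HZ20} Z. Hao and Z. Zhang, Optimal regularity and error estimates of a spectral Galerkin method for fractional advection-diffusion-reaction equations, \emph{SIAM J. Numer. Anal.} 58 (2020), 211--233.

\bibitem{HZ21} Z. Hao and Z. Zhang, Fast spectral Petrov-Galerkin method for fractional elliptic equations, \emph{Appl. Numer. Math.} 162 (2021), 318--330.

\bibitem{H} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, \emph{Comput. Optim. Appl.} 30 (2005), 45--61.

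\bibitem{JLZ} B. Jin, R. Lazarov and Z. Zhou, A Petrov-Galerkin finite element method for fractional convection-diffusion equations, \emph{SIAM J. Numer. Anal.} 54 (2016), 481--503.

\bibitem{LCW} S. Li, W. Cao and Y. Wang, On spectral Petrov-Galerkin method for solving optimal control problem governed by a two-sided fractional diffusion equation, arXiv:2106.10436 (2021).

\bibitem{MK} Z. Mao and G. E. Karniadakis, A spectral method (of exponential convergence) for singular solutions of the diffusion equation with general two-sided fractional derivative, \emph{SIAM J. Numer. Anal.} 56 (2018), 24--49.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, 1993.

\bibitem{Sch} A. H. Schatz, An observation concerning Ritz-Galerkin methods with indefinite bilinear forms, \emph{Math. Comp.} 28 (1974), 959--962.

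\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{WZZ} F. Wang, Z. Zhang and Z. Zhou, A spectral Galerkin approximation of optimal control problem governed by fractional advection-diffusion-reaction equations, \emph{J. Comput. Appl. Math.} 386 (2021), 113233.

\bibitem{ZZ} L. Zhang and Z. Zhou, Spectral Galerkin approximation of optimal control problem governed by Riesz fractional differential equation, \emph{Appl. Numer. Math.} 143 (2019), 247--262.

\bibitem{ZEW} X. Zheng, V. J. Ervin and H. Wang, Optimal Petrov-Galerkin spectral approximation method for the fractional diffusion, advection, reaction equation on a bounded interval, arXiv:2002.02330.

\bibitem{ZEW2} X. Zheng, V. J. Ervin and H. Wang, Analysis and Petrov-Galerkin numerical approximation for variable coefficient two-sided fractional diffusion, advection, reaction equations, arXiv:2203.11705.

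\end{thebibliography}
\end{document}
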